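# Necessary Knowledge for, and Optimal Cost of, Stopping Stochastic Gradient Descent with False Positive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stopping criterion for Stochastic Gradient Descent (SGD) should rarely accept a point whose gradient is large. Existing guarantees of this kind need quantitative knowledge of the gradient noise, which users seldom have. In this work, we determine which tail bounds must be known in order to control false positives on Bottou-Curtis-Nocedal functions, and we find the optimal cost of this control. Control is possible exactly when the gradient noise obeys a known uniformly integrable bound, or when the loss noise does and a smoothness constant is known. The second route needs no information about the gradient noise, but it cannot be dimension-free. For losses in $[0,B]$ and an $L$-Lipschitz gradient on $\mathbb R^p$, it adds $\Theta(\sqrt p\,BL\epsilon^{-2}\log(1/\delta))$ evaluations at tolerance $\epsilon$ and error probability $\delta$. Our lower bound holds for every algorithm on every problem that satisfies the known bounds with slack, and simple voting criteria attain it. Finally, we give a criterion for the locally averaged gradient whose false positive guarantee assumes only that the loss lies in $[0,B]$. Its cost on Lipschitz losses is optimal up to one logarithm.

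## 1 Introduction

Many problems in statistics, learning and simulation take the form

$$
\min_{\theta\in\mathbb R^p}F(\theta),\qquad F(\theta)=\mathbb E[f(\theta,X)],
$$

where only the loss $f$ and its gradient $\dot f$ can be evaluated, at independent copies of $X$. For smooth $F$, Stochastic Gradient Descent (SGD) reaches a point with $\|\dot F\|\le\epsilon$ after $O(\epsilon^{-4})$ evaluations in any dimension [2, 3]. However, this bound involves the variance of $\dot f$, so it cannot tell a user who does not know that variance when to stop.

Patel [1] proposed two criteria for this purpose on Bottou-Curtis-Nocedal (BCN) functions. One averages fresh stochastic gradients (SC-1), and the other takes a vote on their norms (SC-2). He bounded their false negative probabilities. He left meaningful false positive control open, and asked which tail conditions would provide it and how the sample sizes should be chosen.

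The available answers are sufficient conditions on the gradient noise. The two-phase method of Ghadimi and Lan [3] uses a known variance bound. Aolaritei and Jordan [4] certify an average of squared gradient norms under a known sub-Gaussian bound, and related anytime-valid guarantees appear in [5, 6]. The closest work is SPECTRA [7], which validates individual candidates without knowing their variance $\sigma^2$. Given a bound $G$ on the gradient noise, its validation costs $\widetilde O(1+\sigma^2/\epsilon^2+G/\epsilon)$. Its other validators need either a tolerance that is small relative to the noise range or a known bound on the ratio of the sub-Gaussian proxy to the variance. These works do not determine whether knowledge of the gradient noise is necessary.

We show that it is not, and we determine what can replace it and at what cost. We allow the user to know any Orlicz bound on the loss noise, any Orlicz bound on the gradient noise, and a smoothness constant $L$. Each may be absent.

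1. We characterize the knowledge under which a procedure can both stop and control false positives (Theorem 3). A uniformly integrable bound on the gradient noise suffices, and so does such a bound on the loss noise together with $L$. Nothing else in this model does. The second route is closed to every method that looks only at gradients.

2. We find the cost. For tail bounds at least as strong as a moment of order above one, an explicit number $N^*(\epsilon)$ governs it. Every valid procedure needs order $N^*(\epsilon)\log(1/\delta)$ evaluations on *every* problem that meets the known bounds with slack (Theorem 1). A vote over batches matches this, apart from a variance term that is also necessary. Its cost is added to the usual complexity of SGD (Theorem 2).

3. For losses in $[0,B]$, we obtain $N^*(\epsilon)\asymp\sqrt p\,BL/\epsilon^2$. Thus a nearly stationary point can be found at a dimension-free cost, but it cannot be certified at one.

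4. We give a criterion for the gradient averaged over a small ball whose validity requires only $0\le f\le B$ (Theorem 4). It is triggered on bounded BCN problems and on bounded Lipschitz losses, smooth or not.

We list notation in §2, describe the obstacles in §3, and state the conditions in §4. We prove the lower bounds in §5, analyze the criteria in §6, and conclude in §7.

## 2 Nomenclature

*Analysis.* Throughout, $p\ge2$. The Euclidean norm is $\|\cdot\|$, the inner product is $u'v$, and a dot denotes the gradient in $\theta$. We write $y_+=\max\{y,0\}$ and $e^{-\infty}=0$.

*Probability.* The vectors $u$ and $w$ are uniform on the unit sphere and unit ball, respectively. A bar denotes an average over a batch of size $n$.

*Stopping criteria.* The tolerance is $\epsilon>0$, and the permitted false positive probability is $\delta\in(0,1)$. The gradient *at resolution* $h>0$ is

$$
\dot F_h(\theta)=\frac ph\,\mathbb E[F(\theta+hu)\,u].\tag{1}
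$$

For continuous $F$, this is the gradient of $F_h(\theta)=\mathbb E[F(\theta+hw)]$ [8]. For locally Lipschitz $F$, it equals $\mathbb E[\dot F(\theta+hw)]$, so $\|\dot F_h(\theta)\|\le\epsilon$ implies $(h,\epsilon)$-stationarity in the sense of Goldstein [9]. If $\dot F$ is $C$-Lipschitz, then $\|\dot F_h-\dot F\|\le Ch$.

## 3 Challenges of False Positive Control

### 3.1 Procedures and Validity

Let $X_1,X_2,\ldots$ be independent, unobserved copies of $X$. A *query* names a point $\theta$ and an index $i$, and receives $f(\theta,X_i)$ and $\dot f(\theta,X_i)$. A *procedure* makes adaptive, possibly randomized queries and may reuse indices. It stops after $T\le\infty$ queries and, if $T<\infty$, returns a point $\hat\theta$. This covers an optimizer together with its stopping criterion, including variance reduction and criteria that recycle past gradients.

**Definition 1.** A procedure is *$(\epsilon,\delta)$-valid* on a class of problems if, on each of them,

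$$
\mathbb P\big[T<\infty,\ \|\dot F(\hat\theta)\|>\epsilon\big]\le\delta .
$$

It is *valid at resolution $h$* if this holds with $\dot F_h$ in place of $\dot F$.

### 3.2 Rare Samples

Let $X$ be standard normal, and let $S$ be a smooth step that rises from $0$ to $1$ on $[0,1]$. Consider $f(\theta,X)=S((\theta_1-X)/\eta)$ with $\eta$ small. The gradient noise has finite variance, $\dot F$ is $1$-Lipschitz, and $\|\dot F(0)\|\approx0.4$. Yet a stochastic gradient vanishes with probability at least $1-\eta$. With far fewer than $1/\eta$ samples, both SC-1 and SC-2 are likely to accept $\theta=0$.

This is the obstruction of Bahadur and Savage [10]: an unseen event can carry the mean. For a bounded scalar mean, its cost was determined by Dagum, Karp, Luby and Ross [11]. Optimization offers a way around it, since the losses in the example reveal the slope at once. Suh et al. [12] observed this effect in differentiable simulation and used loss differences to guard against it.

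### 3.3 Dimension

The following heuristic indicates the limits of loss differences. Over a distance $\epsilon/L$, a gradient of norm $\epsilon$ changes $F$ by about $\epsilon^2/(L\sqrt p)$ in a typical direction. A loss of size $B$ can produce that change through an event of probability $\epsilon^2/(\sqrt p\,BL)$.

For a lower bound, we must hide such a change at all points at once, because the procedure chooses where to query and where to stop. For an upper bound, we need a test that remains valid when the batch is too small for the unknown variance.

## 4 Known and Unknown Conditions on the Problem

### 4.1 Bottou-Curtis-Nocedal Functions

We use the class of [1, 2]. Its constants are finite, but procedures are not told them.

> **(BCN)** The loss is jointly measurable, and each $f(\cdot,x)$ is continuously differentiable. The objective $F$ is finite and bounded below. Its gradient $\dot F=\mathbb E[\dot f(\cdot,X)]$ is $C$-Lipschitz, and for all $\theta$,
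> $$\mathbb E\|\dot f(\theta,X)-\dot F(\theta)\|^2\le C_1+C_2\|\dot F(\theta)\|^2 .$$

We write $V=1+C_2+C_1/\epsilon^2$.

### 4.2 Control on the Tails

A *gauge* is a convex, left-continuous function $\Psi:[0,\infty)\to[0,\infty]$ that vanishes at zero and is finite near zero. Its Orlicz seminorm is

$$
\|Y\|_\Psi=\inf\{s>0:\mathbb E[\Psi(\|Y\|/s)]\le1\}.
$$

For $s>0$, the bound $\|Y\|_\Psi\le s$ is equivalent to $\mathbb E[\Psi(\|Y\|/s)]\le1$. By Jensen's inequality, centering at most doubles the seminorm. The ratio $\Psi(y)/y$ is nondecreasing, and $\Psi$ is *superlinear* if this ratio tends to infinity. By the de la Vallée Poussin theorem, bounds with superlinear gauges describe exactly the uniformly integrable families.

The user knows two gauges and a number $L\in(0,\infty]$ for which the following hold.

> **(K-0)** For all $\theta$, $\|f(\theta,X)-F(\theta)\|_{\Psi_0}\le1$.
>
> **(K-1)** For all $\theta$, $\|\dot f(\theta,X)-\dot F(\theta)\|_{\Psi_1}\le1$.
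>
> **(K-2)** $C\le L$.

The choices $\Psi_i\equiv0$ and $L=\infty$ express no knowledge. Let $\mathcal P$ be the class of BCN problems satisfying these conditions. A problem is *interior* if it satisfies them with $1/2$, $1/2$ and $L/2$ on the right. Constant losses are always interior.

We also let $\mathcal B$ be the class of all problems with a measurable loss in $[0,B]$.

### 4.3 The Waiting Time for a Rare Sample

For $\tau\ge0$, define

$$
N_\Psi(\tau)=\sup\big(\{1\}\cup\{n\in[1,\infty):\Psi(n\tau)\le n\}\big).
$$

The inequality says that the gauge permits an event of probability $1/n$ to contribute $\tau$ to a mean. It holds for $1\le n<N_\Psi(\tau)$ and fails for $n>N_\Psi(\tau)$. The function $N_\Psi$ is nonincreasing and tends to infinity as $\tau\downarrow0$. It is finite for all $\tau>0$ exactly when $\Psi$ is superlinear.

The central quantity of this work is

$$
N^*(\epsilon)=\min\left\{N_{\Psi_1}(\epsilon),\ N_{\Psi_0}\!\left(\frac{\epsilon^2}{L\sqrt p}\right)\right\}.\tag{2}
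$$

We say that $\Psi$ has *index* $m\ge1$ if $N_\Psi(\tau)\le s^mN_\Psi(s\tau)$ for all $s\ge1$ and $\tau>0$. If $\Psi(y)/y^b$ is nondecreasing for some $b>1$, then substituting $ns^{-m}$ for $n$ shows that $m=b/(b-1)$ works. Almost sure bounds and the zero gauge have index one.

The following table gives the order of (2) for small $\epsilon$.

| What is known | Labels in [1] | $N^*(\epsilon)$ |
|---|---|---|
| Gradient noise bounded by $G$ | NM-1 | $G/\epsilon$ |
| Gradient noise with $b$-th moment at most $G^b$, $b>1$ | NM-2 for $b=2$ | $(G/\epsilon)^{b/(b-1)}$ |
| Loss bounded by $B$, and $L$ | SO-1, DG-2 | $\sqrt p\,BL/\epsilon^2$ |
| Loss with second moment at most $B^2$, and $L$ | SO-2, DG-2 | $pB^2L^2/\epsilon^4$ |
| Only a bound on the loss | SO-1 | $\infty$ |
| Only first moments and $L$ | | $\infty$ |

## 5 Limits of Valid Stopping

Our strategy is to add a random ripple to a given objective. At any fixed point, the ripple has a large gradient with constant probability, while its value is typically tiny. We then deliver it through samples that are rarest where its value is smallest. A coupling shows that a procedure which stops early behaves identically on the two problems too often to be valid.

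### 5.1 A Random Ripple

Fix $h>0$, and let $\phi_1,\ldots,\phi_p$ be independent and uniform on $[0,2\pi)$. Define

$$
H(\theta)=\frac{3\epsilon h}{p}\sum_{i=1}^p\cos\left(\frac{\sqrt p\,\theta_i}{h}+\phi_i\right),\qquad a=\frac{3\epsilon h}{\sqrt p}.
$$

**Lemma 1.** *For every $\phi$, we have $|H|\le3\epsilon h$ and $\|\dot H\|\le3\epsilon$, and $\dot H$ is $(3\epsilon/h)$-Lipschitz. For fixed $\theta,y\in\mathbb R^p$ and $t>0$,*

$$
\mathbb P[|H(\theta)|>ta]\le2e^{-t^2/2},\qquad \mathbb P[\|y+\dot H(\theta)\|>\epsilon]\ge\tfrac14 .
$$

*The last inequality also holds for $\dot H_h$.*

*Proof.* The deterministic bounds follow by differentiation, since the Hessian is diagonal. The tail bound is Hoeffding's inequality.

Averaging over the ball gives $H_h=\lambda H$, where

$$
\lambda=\mathbb E[\cos(\sqrt p\,w_1)]\ge1-\frac{p}{2(p+2)}\ge\frac12 .
$$

It therefore suffices to treat $\lambda\dot H$ for any $\lambda\ge1/2$. Now $\|\dot H(\theta)\|^2/(9\epsilon^2)$ is an average of squared sines. Shifting every phase by $\pi/2$ shows that its law is symmetric about $1/2$. Hence, with probability at least $1/2$, we have $\lambda\|\dot H(\theta)\|\ge3\epsilon/(2\sqrt2)>\epsilon$. In that case, one of $y\pm\lambda\dot H(\theta)$ has norm above $\epsilon$. Shifting every phase by $\pi$ shows that these two vectors have the same law. ∎

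### 5.2 Rare Samples and Coupling

Fix $\eta\in(0,1]$ and $m\ge0$, and let $U$ be uniform on $[0,1]$ and independent of $X$. With $\rho(t)=3(1-t)_+^2$, define

$$
s(\theta)=\eta\left(1+\frac{H(\theta)^2}{a^2}\right)^{m/2},\qquad q=\frac{s}{2(1+s)},\qquad \zeta(\theta,U)=\frac{H(\theta)}{q(\theta)}\,\rho\!\left(\frac U{q(\theta)}\right).
$$

Then $\mathbb E_U[\zeta]=H$ and $q\ge\min\{s,1\}/4\ge\eta/4$. Regarding $q$ as a function of $H$ and writing $t=U/q$,

$$
\dot\zeta=\frac{\dot H}{q}\left[\rho(t)-\frac Hq\frac{dq}{dH}\big(\rho(t)+t\rho'(t)\big)\right].
$$

Here $0\le(H/q)\,dq/dH\le m$, and both $|\rho|$ and $|\rho+t\rho'|$ are at most $3$. Thus

$$
|\zeta|\le\frac{3|H|}{q}\mathbf 1[U<q],\qquad \|\dot\zeta\|\le\frac{9(1+m)\epsilon}{q}\mathbf 1[U<q].\tag{3}
$$

For each fixed $\phi$, we call $f+\zeta$, with sample $(X,U)$, the *perturbed problem*. Its objective is $F+H$. Since $\zeta$ and $\dot\zeta$ are bounded, it is BCN whenever $f$ is.

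**Lemma 2.** *Let $T$ be the stopping time of a procedure on a BCN problem. For some $\phi$, its false positive probability on the perturbed problem is at least*

$$
\tfrac14\,\mathbb E[e^{-d_m\eta T}],
$$

*where $d_m\ge1$ depends only on $m$. The same holds for false positives at resolution $h$.*

*Proof.* Run the procedure on both problems with the same $X_i$ and the same internal randomness. Condition on an unperturbed run that stops. Let its query points be $\theta^{(1)},\ldots,\theta^{(T)}$ and its indices be $i_1,\ldots,i_T$. This run is independent of $\phi$ and of the $U_i$.

By (3), the two runs coincide if $U_{i_k}\ge q(\theta^{(k)})$ for all $k\le T$. Given $\phi$, this has probability

$$
\prod_{i\in\{i_1,\ldots,i_T\}}\Big(1-\max_{k:\,i_k=i}q(\theta^{(k)})\Big)\ge\prod_{k\le T}\big(1-q(\theta^{(k)})\big)\ge e^{-\Sigma},\qquad \Sigma=\sum_{k\le T}s(\theta^{(k)}).
$$

The tail bound of Lemma 1 gives $\mathbb E_\phi[\Sigma]\le d_m\eta T/4$ for a suitable $d_m$. Let $A$ be the set of phases for which $\hat\theta$ is a false positive for $F+H$. Lemma 1 gives $\mathbb P_\phi[A]\ge1/4$. By Jensen's inequality conditional on $A$,

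$$
\mathbb E_\phi[\mathbf 1_Ae^{-\Sigma}]\ge\mathbb P_\phi[A]\exp\left(-\frac{\mathbb E_\phi[\Sigma]}{\mathbb P_\phi[A]}\right)\ge\tfrac14e^{-d_m\eta T}.
$$

Average over the unperturbed run, and choose a $\phi$ that does at least as well as the average. ∎

We next determine how small $\eta$ may be.

**Lemma 3.** *Let both gauges have index $m$, and put $b_m=5(36(1+m))^m$. Suppose $\Psi_0(144\epsilon h)\le1$, and let $n$ be a real number with*

$$
b_m\le n\le\min\{N_{\Psi_1}(\epsilon),\,N_{\Psi_0}(\epsilon h/\sqrt p)\}.
$$

*If $\eta=b_m/n$, then $\|\zeta(\theta,U)\|_{\Psi_0}\le1/4$ and $\|\dot\zeta(\theta,U)\|_{\Psi_1}\le1/4$ for all $\theta$ and $\phi$.*

*Proof.* Consider a variable that is bounded by $\tau/(4q)$ and vanishes outside an event of probability $q$. Its seminorm is at most $1/4$ if $\Psi(\tau/q)\le1/q$, and in particular if $1/q<N_\Psi(\tau)$.

For $\dot\zeta$, (3) allows $\tau=36(1+m)\epsilon$, and

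$$
1/q\le4/\eta<n\,(36(1+m))^{-m}\le N_{\Psi_1}(\tau).
$$

For $\zeta$, take $\tau=12|H|$. If $s\ge1$, then $\tau/q\le144\epsilon h$, so $\Psi_0(\tau/q)\le1$. If $s<1$, put $z=(1+H^2/a^2)^{1/2}$. Then $\tau\le36z\,\epsilon h/\sqrt p$, and

$$
1/q\le4/(\eta z^m)<n\,(36z)^{-m}\le N_{\Psi_0}(\tau).\qquad∎
$$

### 5.3 The Cost of Every Valid Procedure

These lemmas give our main lower bound.

**Theorem 1.** *Let both gauges have index $m$, and suppose $\Psi_0(864\epsilon^2/L)\le1$. There is a constant $c_m$, depending only on $m$, with the following property. If a procedure is $(\epsilon,\delta)$-valid on $\mathcal P$, then on every interior problem and for every real $n$ with $c_m\le n\le N^*(\epsilon)$,*

$$
\mathbb E[e^{-c_mT/n}]\le4\delta,\qquad\text{and hence}\qquad \mathbb E[T]\ge\frac n{c_m}\log\frac1{4\delta}.
$$

*Proof.* Let $c_m=6^mb_md_m$. If $L<\infty$, take $h=6\epsilon/L$, so that $\dot H$ is $(L/2)$-Lipschitz. If $L=\infty$, take $h$ so small that $\Psi_0(144\epsilon h)\le1$ and $N_{\Psi_0}(\epsilon h/\sqrt p)\ge n$.

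In both cases Lemma 3 applies with $6^{-m}n$ in place of $n$. After centering, the perturbation adds at most $1/2$ to each seminorm. Every perturbed problem thus belongs to $\mathcal P$, and Lemma 2 gives the first inequality. Jensen's inequality gives the second. ∎

*Remark 1.* Lemma 3 bounds the perturbation before centering, so the theorem also holds for uncentered conditions such as SO-1 and SO-2. Knowing that $F$ is convex does not remove the cost either. For finite $L$, the noiseless loss $L\|\theta\|^2/4$ is interior, and all its perturbed objectives are convex.

**Corollary 1.** *Suppose $B\ge360\epsilon h$, and let a procedure be $(\epsilon,\delta)$-valid at resolution $h$ on $\mathcal B$. On every BCN problem with $B/4\le f\le3B/4$,*

$$
\mathbb E[T]\ge\frac1{360\,d_1}\cdot\frac{\sqrt p\,B}{\epsilon h}\log\frac1{4\delta}.
$$

*Proof.* Let $\Psi_1\equiv0$, and let $\Psi_0$ be zero on $[0,B]$ and infinite beyond. Lemma 3, with $m=1$ and $n=\sqrt pB/(\epsilon h)$, gives $|\zeta|\le B/4$. Apply Lemma 2. ∎

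The variance contributes a second, more familiar cost. We obtain it by the usual sequential change of measure (see [13]).

**Proposition 1.** *Let $\sigma\ge6\epsilon$, let $\xi_1,\xi_2$ be independent fair signs, and let*

$$
f=B/2+\sigma h\,[\xi_1\sin(\theta_1/h)+\xi_2\cos(\theta_1/h)].
$$

*This loss has a constant objective and gradient variance $\sigma^2$. On it,*

$$
\mathbb E[T]\ge\frac{\sigma^2}{36\epsilon^2}\log\frac1{16\delta}
$$

*in either of the following cases.*

1. *The procedure is $(\epsilon,\delta)$-valid on $\mathcal P$, $h\ge6\epsilon/L$, $\Psi_0(3\sigma h)\le1$ and $\Psi_1(3\sigma)\le1$.*
2. *The procedure is $(\epsilon,\delta)$-valid at resolution $h$ on $\mathcal B$, and $3\sigma h\le B$.*

*Proof.* We may assume $\mathbb E[T]<\infty$. Form four alternatives by giving one of the signs mean $\pm3\epsilon/\sigma$. The hypotheses place them in the relevant class.

We have $\max\{|\sin|,|\cos|\}\ge1/\sqrt2$, and ball averaging multiplies these functions by $\mathbb E[\cos w_1]\ge1/2$. So every point is a false positive for some alternative. For one alternative, therefore, its false positive event has probability at least $1/4$ under the original problem and at most $\delta$ under the alternative.

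Each newly used sample contributes relative entropy $-\frac12\log(1-9\epsilon^2/\sigma^2)\le9\epsilon^2/\sigma^2$. Wald's identity and the data processing inequality give

$$
9\epsilon^2\sigma^{-2}\,\mathbb E[T]\ge\tfrac14\log(1/\delta)-\log2 .\qquad∎
$$

### 5.4 When Valid Stopping Is Impossible

**Proposition 2.** *Suppose $\Psi_1$ is not superlinear. Suppose also that (a) $\Psi_0$ is not superlinear, or (b) $L=\infty$, or (c) the procedure ignores loss values. For all $\epsilon$ below a threshold depending only on $\mathcal P$, an $(\epsilon,\delta)$-valid procedure satisfies $\mathbb P[T<\infty]\le4\delta$ on every interior problem.*

*Proof.* A gauge that is not superlinear satisfies $\Psi(y)\le Ay$ for some $A$, so $\|Y\|_\Psi\le A\,\mathbb E\|Y\|$. Take $m=0$ in §5.2. Then $\mathbb E\|\dot\zeta\|\le3\epsilon$ and $\mathbb E|\zeta|\le3\epsilon h$, whatever $\eta$ is. Hence $\|\dot\zeta\|_{\Psi_1}\le1/4$ for small $\epsilon$.

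In case (b), choose $h$ after $\eta$ so that $\|\zeta\|_{\Psi_0}\le1/4$, which (3) permits. In case (a) with $L<\infty$, the choice $h=6\epsilon/L$ gives the same bound for small $\epsilon$. Apply Lemma 2 and let $\eta\downarrow0$.

In case (c) with $L<\infty$, keep $h=6\epsilon/L$ and use a staircase instead. Let $Q$ be smooth and nondecreasing, with $Q(y+1)=Q(y)+1$, and let $Q'$ vanish outside a fraction $\eta$ of each period. Put

$$
\zeta=\kappa\,Q(H/\kappa+U).
$$

Then $\mathbb E_U[\zeta]-H$ is constant, $|\zeta-\mathbb E_U[\zeta]|\le\kappa$, and $\mathbb E\|\dot\zeta\|\le3\epsilon$. For small $\kappa$, the perturbed problem lies in $\mathcal P$.

In the coupling of Lemma 2, each gradient response changes with probability at most $\eta$, given $\phi$. A union bound and Lemma 1 give $\delta\ge\frac14\mathbb E[(1-\eta T)_+]$. Let $\eta\downarrow0$. ∎

## 6 Stopping Criteria

We now construct criteria that meet these bounds. Each combines the averaging of SC-1 with the voting of SC-2.

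### 6.1 Overview of the Criteria

Fix a candidate $\theta$ and a batch size $n$. Each criterion holds $K=\lceil3000\log(1/\delta)\rceil$ independent ballots on fresh samples. It is *triggered* if at most $K/40$ ballots object. By Hoeffding's inequality,

$$
\begin{aligned}
\mathbb P[\text{a ballot objects}]\ge1/26&\implies\mathbb P[\text{triggered}]\le\delta,\\
\mathbb P[\text{a ballot objects}]\le1/100&\implies\mathbb P[\text{triggered}]\ge1-\delta .
\end{aligned}\tag{4}
$$

Two of the criteria use the symmetric difference from zeroth-order optimization [8, 14],

$$
g(u,x)=\frac{\sqrt p}{2h}\,[f(\theta+hu,x)-f(\theta-hu,x)].
$$

> **(SC-3) Gradient vote.** A ballot objects if $\|n^{-1}\sum_{i=1}^n\dot f(\theta,X_i)\|>\epsilon/2$.

> **(SC-4) Loss vote.** Let $h=\epsilon/(400L)$. A ballot draws one direction $u$ and objects if $|n^{-1}\sum_{i=1}^ng(u,X_i)|>\epsilon/8$.

> **(SC-5) Clipped vote.** The user chooses $h$. Let $\ell=\sqrt{2\log(2n)}$ and $M=n\epsilon/(24\ell\sqrt p)$. Let $g^M$ be $g$ clipped to $[-M,M]$, and let $r=|g-g^M|$. A ballot draws independent uniform directions $v,u_1,\ldots,u_n$ and computes
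> $$u_i^*=u_i-2(u_i'v)v,\qquad Y_i=\frac p2\,(u_i'v)\,[g^M(u_i,X_i)-g^M(u_i^*,X_i)].$$
> It objects if $n^{-1}\sum_ir(u_i,X_i)>\epsilon/(8\ell)$ or $|\bar Y|>\epsilon/8$.

Each criterion makes at most $4Kn$ queries.

### 6.2 Small Deviations and Random Directions

A ballot does not have to be accurate for the vote to be valid. It only has to object with constant probability at a bad point. A similar principle underlies the variance-free confidence intervals of [15].

We obtain this property from Feige's inequality [16]: *if $\xi_1,\ldots,\xi_n$ are independent and nonnegative with mean one, then $\mathbb P[\sum_i\xi_i<n+1]\ge1/13$.*

**Lemma 4.** *Let $W_1,\ldots,W_n$ be independent copies of a real variable $W$ with mean zero. For every $t>0$,*

$$
\mathbb P\big[\bar W>-t/n-2\,\mathbb E[(W-t)_+]\big]\ge1/13 .
$$

*In particular, if $\|W\|_\Psi\le s$ and $n>N_\Psi(\tau)$, then $\mathbb P[\bar W>-3s\tau]\ge1/13$.*

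*Proof.* Let $b=\mathbb E[(W-t)_+]$. The variables $(t-W_i)_+/(t+b)$ have mean one. With probability at least $1/13$, therefore, $\sum_i(t-W_i)<(n+1)(t+b)$. This implies the first claim.

For the second, rescale to $s=1$ and take $t=n\tau$. Since $\Psi(t)>n$ and $\Psi(y)/y$ is nondecreasing, $b\le t\,\mathbb E[\Psi(|W|)]/\Psi(t)\le\tau$. ∎

We also use standard facts about the sphere. For a unit vector $v$, the variable $Z=\sqrt p\,u'v$ satisfies

$$
\mathbb E[Z^2]=1,\qquad\mathbb E[Z^4]\le3,\qquad\mathbb P[|Z|>t]\le2e^{-t^2/2},\qquad\mathbb P[|Z|\le\tfrac12]\le\tfrac25 .\tag{5}
$$

The last bound holds because the density of $Z$ is at most $(2\pi)^{-1/2}$ for $p\ge3$, and by direct calculation for $p=2$.

For an odd $A$-Lipschitz function $\varphi$ on the sphere, the Poincaré and concentration inequalities [17] state that

$$
\mathbb E[\varphi^2]\le\frac{\mathbb E\|\nabla\varphi\|^2}{p-1},\qquad\mathbb P[|\varphi|>t]\le2\exp\left(-\frac{(p-1)t^2}{2A^2}\right).\tag{6}
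$$

Here $\nabla$ is the spherical gradient. Its norm is at most that of the Euclidean gradient of any differentiable extension.

### 6.3 Stopping Criteria by Gradient Vote and by Loss Vote

Define

$$
n_G=N_{\Psi_1}(\epsilon/6),\qquad n_L=N_{\Psi_0}\!\left(\frac{\epsilon^2}{9600\,L\sqrt p}\right).
$$

**Proposition 3.** *On a problem in $\mathcal P$, use SC-3 with $n>n_G$ or SC-4 with $n>n_L$.*

1. *If $\|\dot F(\theta)\|>\epsilon$, the criterion is triggered with probability at most $\delta$.*
2. *If $\|\dot F(\theta)\|\le\epsilon/400$ and $n\ge2\cdot10^4\,V$, it is triggered with probability at least $1-\delta$.*

*Proof.* We verify the hypotheses of (4).

*Gradient vote.* Suppose $\|\dot F(\theta)\|>\epsilon$. Apply Lemma 4 to the component of the noise along $\dot F(\theta)$, with $s=1$ and $\tau=\epsilon/6$. With probability at least $1/13$, the batch mean has a component above $\epsilon/2$, and the ballot objects.

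In the second case, Markov's inequality bounds the objection probability by $4(400^{-2}+V/n)<1/100$.

*Loss vote.* Let $D(u)=\mathbb E_X[g(u,X)]$. The remainder $R(u)=D(u)-\sqrt p\,u'\dot F(\theta)$ is odd, and its gradient on the sphere has norm at most $\sqrt p\,Lh$. By (6),

$$
\mathbb E[R^2]\le2(\epsilon/400)^2 .
$$

Suppose $\|\dot F(\theta)\|>\epsilon$. By (5) and Markov's inequality,

$$
\mathbb P[|D(u)|>\epsilon/4]\ge\tfrac35-\mathbb P[|R|>\epsilon/4]\ge\tfrac12 .
$$

Fix such a direction. Condition K-0 gives $\|g(u,X)-D(u)\|_{\Psi_0}\le\sqrt p/h$. Apply Lemma 4 to this noise multiplied by the sign of $D(u)$, with $\tau=\epsilon h/(24\sqrt p)$. With conditional probability at least $1/13$, we get $|\bar g|>\epsilon/4-\epsilon/8$. The objection probability is thus at least $1/26$.

Now suppose $\|\dot F(\theta)\|\le\epsilon/400$. Within distance $h$ of $\theta$, we have $\|\dot F\|\le\epsilon/200$, and the gradient variance is at most $V\epsilon^2$. Apply (6) to $D$ and, for each $x$, to the odd function $g(\cdot,x)-D$. This yields

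$$
\mathbb E[D^2]\le2(\epsilon/200)^2,\qquad\mathbb E[(g-D)^2]\le2V\epsilon^2 .
$$

The objection probability is therefore at most $64(2/200^2+2V/n)<1/100$. ∎

For gauges of index $m$, the better of the two votes costs $O_m((N^*(\epsilon)+V)\log(2/\delta))$ queries. Theorem 1 and Proposition 1 show that the terms $N^*(\epsilon)$ and $C_1/\epsilon^2$ are both necessary, including their logarithmic factor.

### 6.4 Stopping Stochastic Gradient Descent

Since $V$ is unknown, we alternate SGD with validation on doubling budgets. The random choice of iterate is from [3], and the restart-and-validate pattern is that of [7].

Suppose $\min\{n_G,n_L\}<\infty$. Let $n_0$ be the least integer exceeding it, and use the corresponding vote. For $j\ge0$, put

$$
\delta_j=\frac{\delta}{8(j+1)^2},\qquad K_j=\lceil3000\log(1/\delta_j)\rceil,\qquad k_j=2^jn_0K_0 .
$$

> **(SGD-V)** In round $j$, run $\beta_{k+1}=\beta_k-\alpha_j\dot f(\beta_k,X_{k+1})$ for $k_j$ steps from a fixed $\beta_0$, on fresh samples. Choose one of $\beta_0,\ldots,\beta_{k_j-1}$ uniformly. Test it at level $\delta_j$ with batch size $\lceil k_j/K_j\rceil$. Return it if the vote is triggered, and otherwise begin the next round.

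**Theorem 2.** *SGD-V is $(\epsilon,\delta)$-valid on $\mathcal P$ for any step sizes. With $\alpha_j=k_j^{-1/2}$, it stops with probability one on every problem in $\mathcal P$.*

*If both gauges have index $m$, $\Delta>0$ bounds $F(\beta_0)-\inf F$, and $\alpha_j=32\cdot400^2\Delta/(\epsilon^2k_j)$, then*

$$
\mathbb E[T]=O_m\!\left(\frac{\Delta C}{\epsilon^2}\,V+\big(N^*(\epsilon)+V\big)\log\frac2\delta+V\log\log(3V)\right).
$$

*Proof.* We have $K_{j+1}\le2K_j$ and $K_j\le(j+1)K_0$. Thus $k_j/K_j$ is nondecreasing, is at least $n_0$, and is at least $2^j/(j+1)$. Validity follows from Proposition 3 and $\sum_j\delta_j\le\delta$.

If $\alpha_jC(1+C_2)\le1$, the BCN conditions give

$$
\mathbb E[F(\beta_{k+1})]\le\mathbb E[F(\beta_k)]-\frac{\alpha_j}2\,\mathbb E\|\dot F(\beta_k)\|^2+\frac{CC_1\alpha_j^2}2 .
$$

Summing shows that the candidate $\theta$ satisfies

$$
\mathbb E\|\dot F(\theta)\|^2\le\frac{2(F(\beta_0)-\inf F)}{\alpha_jk_j}+CC_1\alpha_j .\tag{7}
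$$

Suppose the right side is at most $(\epsilon/400)^2/8$ and $k_j/K_j\ge2\cdot10^4V$. By Markov's inequality and Proposition 3, round $j$ then stops with probability at least $3/4$. For $\alpha_j=k_j^{-1/2}$, this holds in all late rounds, which proves termination.

For the second choice of step size, it holds once

$$
k_j\ge c\,\Delta CV/\epsilon^2\qquad\text{and}\qquad k_j/K_j\ge cV,
$$

where $c$ is an absolute constant. Let $J$ be the first such round. Round $j$ costs at most $9k_j$ queries, and the rounds are independent, so $\mathbb E[T]\le27k_J$.

If $J=0$, then $k_J=O_m(N^*(\epsilon)\log(2/\delta))$. Otherwise one of the two inequalities fails at $J-1$. If the first fails, then $k_J\le2c\Delta CV/\epsilon^2$. If the second fails, then $2^{J-1}/J<cV$, so $J=O(\log(3V))$ and

$$
k_J\le2cVK_{J-1}=O\big(V\log(2/\delta)+V\log\log(3V)\big).\qquad∎
$$

The first term is the usual complexity of tuned SGD. For a fixed problem with $C>0$, it absorbs the last term as $\epsilon\downarrow0$. The value of $\Delta$ affects only the cost, and never validity.

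We can now state the characterization.

**Theorem 3.** *For any gauges $\Psi_0,\Psi_1$ and any $L\in(0,\infty]$, the following are equivalent.*

1. *For all $\epsilon$ and $\delta$, some procedure is $(\epsilon,\delta)$-valid on $\mathcal P$ and stops with probability one on each of its problems.*
2. *Either $\Psi_1$ is superlinear, or $\Psi_0$ is superlinear and $L<\infty$.*

*For procedures that ignore loss values, the first statement holds if and only if $\Psi_1$ is superlinear.*

*Proof.* The second statement makes $n_G$ or $n_L$ finite for every $\epsilon$, so Theorem 2 applies. If $\Psi_1$ is superlinear, its proof applies with $n_0>n_G$ and SC-3, which uses no loss values. The converses follow from Proposition 2 with $\delta<1/4$. ∎

### 6.5 Stopping Criterion by Clipped Vote

By Theorem 3, a bound on the loss alone cannot certify $\dot F$. We now show that it can certify $\dot F_h$.

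Without smoothness, a rare set of directions may carry all of $\dot F_h$, and SC-4 could miss it. The two checks in SC-5 address this. The first bounds what clipping discards. The second estimates one projection of what remains, using nearby reflected pairs to keep the variance independent of $p$.

**Theorem 4.** *Let $\Lambda=\sqrt p\,B/(\epsilon h)$, and use SC-5 with $n\ge400\Lambda\ell$. On every problem in $\mathcal B$, if $\|\dot F_h(\theta)\|>\epsilon$, the criterion is triggered with probability at most $\delta$.*

*If $\|\dot F_h(\theta)\|\le\epsilon/400$, it is triggered with probability at least $1-\delta$ in either of the following scenarios, where $c=2\cdot10^5$.*

*(a) Each $f(\cdot,x)$ is continuously differentiable, $\mathbb E\|\dot f\|^2\le\sigma^2$ within distance $h$ of $\theta$, and $n\ge c\sqrt p\,\ell^2\sigma^2/\epsilon^2$.*

*(b) Each $f(\cdot,x)$ is $\sigma$-Lipschitz within distance $h$ of $\theta$, and $n\ge c\,(\sigma^2/\epsilon^2+\sqrt p\,\ell^2\sigma/\epsilon)$.*

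*Proof.* Let $\mu=\dot F_h(\theta)=\mathbb E[g\sqrt p\,u]$ and $\mu^M=\mathbb E[g^M\sqrt p\,u]$. Integrating the tail bound in (5) gives

$$
\mathbb E[(|Z|-\ell)_+]\le\frac2\ell e^{-\ell^2/2}=\frac1{n\ell}.\tag{8}
$$

We have $0\le r\le\Lambda\epsilon/2$ and $\ell>1$. Every projection of $\mu-\mu^M$ is bounded by $\mathbb E[r|Z|]$ for the corresponding $Z$. Hence

$$
\|\mu-\mu^M\|\le\ell\,\mathbb E[r]+\frac{\Lambda\epsilon}{2n\ell}\le\ell\,\mathbb E[r]+\frac\epsilon{800}.\tag{9}
$$

Reflection preserves the law of $u$ and reverses $u'v$, so

$$
\mathbb E[Y\mid v]=\sqrt p\,v'\mu^M,\qquad|Y|\le\sqrt p\,M\,|Z|,\qquad Z=\sqrt p\,u'v .\tag{10}
$$

*False positives.* Suppose $\|\mu\|>\epsilon$. If $\mathbb E[r]>\epsilon/(4\ell)$, apply Lemma 4 to $r-\mathbb E[r]$ with $t=\Lambda\epsilon/2$. Since $t/n\le\epsilon/(800\ell)$, the first check objects with probability at least $1/13$.

Otherwise (9) gives $\|\mu^M\|>\epsilon/2$. By (5), $|\mathbb E[Y\mid v]|>\epsilon/4$ with probability at least $3/5$. Fix such a $v$, and change the sign of $Y$ if necessary so that its mean is positive. Then $Y-\mathbb E[Y\mid v]\le\sqrt pM|Z|$. By (8) and Lemma 4 with $t=\sqrt pM\ell$, with probability at least $1/13$,

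$$
\bar Y>\frac\epsilon4-\frac{3\sqrt pM\ell}{n}=\frac\epsilon8 .
$$

In both cases a ballot objects with probability at least $1/26$, and (4) applies.

*False negatives.* In both scenarios, $g(\cdot,x)$ is odd and Lipschitz on the sphere, with $\mathbb E\|\nabla g\|^2\le p\sigma^2$. We may take $\sigma>0$. We first show that

$$
\ell\,\mathbb E[r]\le\epsilon/4000 .\tag{11}
$$

In scenario (a), use $r\le g^2/(4M)$ and the bound $\mathbb E[g^2]\le2\sigma^2$ from (6). They give $\ell\,\mathbb E[r]\le12\sqrt p\,\ell^2\sigma^2/(n\epsilon)$, which implies (11).

In scenario (b), (6) shows that $g/(\sqrt2\sigma)$ obeys the tail bound in (5). The condition on $n$ gives $M\ge\sqrt2\sigma\ell$. The calculation (8) then yields $\ell\,\mathbb E[r]\le\sqrt2\sigma/n$, which also implies (11).

We next bound $\mathbb E[Y^2]$, averaging over $v$ as well. The angle between $u$ and $u^*$ is $\psi=2\arcsin|u'v|\le\pi|u'v|$. Given $\psi$, the pair has a rotation-invariant law. So the position and velocity at any time along the unit-speed geodesic joining them form a uniform orthonormal pair. By Cauchy–Schwarz along this geodesic,

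$$
\mathbb E\big[(g(u,X)-g(u^*,X))^2\mid\psi\big]\le\psi^2\,\frac{\mathbb E\|\nabla g\|^2}{p-1}\le2\psi^2\sigma^2 .
$$

Clipping is a contraction, so

$$
\mathbb E[Y^2]\le\tfrac12\pi^2\sigma^2\,\mathbb E[Z^4]\le15\sigma^2 .
$$

Finally, (9) and (11) give $\|\mu^M\|\le\epsilon/250$, and (10) gives $\mathbb E[\bar Y^2]\le\|\mu^M\|^2+15\sigma^2/n$. By Markov's inequality for each check, a ballot objects with probability at most

$$
\frac8{4000}+64\left(\frac1{250^2}+\frac{15}{2\cdot10^5}\right)<\frac1{100}.\qquad∎
$$

For $\sigma$-Lipschitz losses with $\sigma h\le B$ and $\Lambda\ge2$, the resulting cost is

$$
O\!\left(\left(\frac{\sigma^2}{\epsilon^2}+\Lambda\log\Lambda\right)\log\frac2\delta\right).
$$

By Corollary 1 and Proposition 1, this is optimal up to the factor $\log\Lambda$ in the ranges that they cover.

**Corollary 2.** *Given only $B$, $h$, $\epsilon$ and $\delta$, there is a procedure that is $(\epsilon,\delta)$-valid at resolution $h$ on all of $\mathcal B$. It stops with probability one on every problem in $\mathcal B$ that is BCN or has uniformly Lipschitz losses.*

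*Proof.* Run SGD-V with SC-5 and $\alpha_j=k_j^{-1/2}$, evaluating each stochastic gradient at $\beta_k+hw$ for a fresh $w$. Use any value where the gradient does not exist. Let $n_0$ be the least $n$ with $n\ge400\Lambda\ell$. Since $n/\ell$ increases with $n$, Theorem 4 applies in every round and gives validity.

A BCN problem in $\mathcal B$ has $\|\dot F\|^2\le2CB$. In both cases, then, some $\sigma^2$ bounds $\mathbb E\|\dot f\|^2$, and $F$ is $\sigma$-Lipschitz. By (1), $\dot F_h$ is $(\sqrt p\,\sigma/h)$-Lipschitz, and the gradients used are unbiased for it. Hence (7) holds for $F_h$. Since $n/\ell^2\to\infty$, every late round stops with probability at least $3/4$. ∎

## 7 Conclusion

We determined which tail bounds allow SGD, or any other method, to stop with false positive control on BCN functions. For bounds of finite index, we also found the optimal cost, and showed that voting attains it. Loss values can replace all knowledge of the gradient noise, at a cost that must grow with the dimension.

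Several questions remain.

1. Our lower bounds count queries. How many *samples* are needed if each sampled loss can be inspected everywhere at no cost?
2. Theorem 3 concerns bounds on the size of the noise. Shape conditions, such as symmetry or the relative tail condition of [7], lie outside it. Is there one characterization that covers both?
3. Can the logarithm in Theorem 4 be reduced, and is the factor $\sqrt p$ in its scenario (a) necessary?
4. We have neither optimized the numerical constants nor run experiments. How small can the number of ballots and the batch sizes be made?

## References

1. Patel, V.: Stopping criteria for, and strong convergence of, stochastic gradient descent on Bottou-Curtis-Nocedal functions. arXiv:2004.00475.
2. Bottou, L., Curtis, F.E., Nocedal, J.: Optimization methods for large-scale machine learning. SIAM Review 60 (2018).
3. Ghadimi, S., Lan, G.: Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim. 23 (2013).
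4. Aolaritei, L., Jordan, M.I.: Stopping rules for stochastic gradient descent via anytime-valid confidence sequences. Preprint (2025).
5. Aolaritei, L., Lévy, L., Bach, F., Jordan, M.I.: Beyond optimal rates in stochastic optimization: trajectory-adaptive stopping rules. arXiv:2608.25551.
6. Bonnerjee, S., Ramdas, A.: A general recipe for data-adaptive anytime-valid envelopes for iterative algorithms. arXiv:2610.23570.
7. Gürbüzbalaban, M., Kutbay, M.A., Aybat, N.S.: SPECTRA: Stochastic proximal-gradient with explicit certification for stationarity, restarts, and adaptivity. arXiv:2612.46784.
8. Flaxman, A.D., Kalai, A.T., McMahan, H.B.: Online convex optimization in the bandit setting: gradient descent without a gradient. SODA (2005).
9. Goldstein, A.A.: Optimization of Lipschitz continuous functions. Math. Program. 13 (1977).
10. Bahadur, R.R., Savage, L.J.: The nonexistence of certain statistical procedures in nonparametric problems. Ann. Math. Statist. 27 (1956).
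11. Dagum, P., Karp, R., Luby, M., Ross, S.: An optimal algorithm for Monte Carlo estimation. SIAM J. Comput. 29 (2000).
12. Suh, H.J.T., Simchowitz, M., Zhang, K., Tedrake, R.: Do differentiable simulators give better policy gradients? ICML (2022).
13. Kaufmann, E., Cappé, O., Garivier, A.: On the complexity of best-arm identification in multi-armed bandit models. J. Mach. Learn. Res. 17 (2016).
14. Shamir, O.: An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. J. Mach. Learn. Res. 18 (2017).
15. Kuchibhotla, A.K., Balakrishnan, S., Wasserman, L.: The HulC: confidence regions from convex hulls. J. R. Stat. Soc. B 86 (2024).
16. Feige, U.: On sums of independent random variables with unbounded variance and estimating the average degree in a graph. SIAM J. Comput. 35 (2006).
17. Bakry, D., Gentil, I., Ledoux, M.: Analysis and Geometry of Markov Diffusion Operators. Springer (2014).
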